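# Rank Selection by Penalized Matrix Least Squares Approximation in High Dimensions Without Moment Conditions

Claude

*Autonomous unpublished manuscript*

***Abstract*— Penalized matrix least squares approximation (PMLSA) reduces low-rank regression with a general loss to a quadratic problem. Its Bayesian information criterion (BIC)-type rule is known to select the true rank when the dimensions are fixed. We prove a finite-sample rank selection theorem for $n$ observations, $p$ predictors and $q$ responses, with no moment condition on the noise. For a smoothed absolute loss and symmetric noise, a refitted criterion succeeds for all $p\le cn$ and $q\le e^{cn}$, whatever the rank and the condition number of the design. The smallest nonzero singular value of the mean matrix need only be of order $\sqrt{p+q}$, the level previously established for sub-Gaussian noise. The range of dimensions is optimal up to the constant $c$, and the signal level has the optimal order when $p\asymp q$. For quantile regression with the multiplier $\log n$, the theorem holds when $p\min(p,q)\le cn$. We show that selection can fail a logarithmic factor beyond this range.**

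***Index Terms*— Heavy-tailed noise, information criterion, low-rank matrix estimate, multivariate quantile regression, rank selection consistency.**

## I. Introduction

When many responses depend on a few linear combinations of the predictors, the coefficient matrix has low rank. That rank is the number of factors to be interpreted, and it must be learned from data whose noise is often heavy tailed.

We study the model
$$\mathbf Y=\mathbf XB+\mathbf E, \tag{1}$$
where $\mathbf X\in\mathbb R^{n\times p}$ is deterministic of rank $p$ and $B\in\mathbb R^{p\times q}$ has unknown rank $r$. The entries $e_{ij}$ of $\mathbf E$ are independent and have densities.

Chang *et al.* [1] combined nuclear-norm penalization [2] with the least squares approximation of Wang and Leng [3]. The resulting method, PMLSA, treats robust and quantile regression in one framework. Their main theorem states that a BIC-type criterion selects $r$ with probability tending to one. Its proof treats the minimized quadratic loss, multiplied by $n$, as bounded in probability, and so is an argument for fixed $p$ and $q$. Large $p$ and $q$ are posed in [1] as an open problem.

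For least squares with Gaussian or sub-Gaussian noise, the rank can be recovered in high dimensions once $\sigma_r(\mathbf XB)\ge C\sqrt{p+q}$ [4], [5]. Those proofs use the linearity of the estimate in $\mathbf E$. A robust estimate is nonlinear, and its linearization errors accumulate over the $q$ responses. We control the estimate without linearizing it in the noise, and obtain the following results.

1) With a smoothed absolute loss and symmetric noise, PMLSA with a refitted criterion recovers the rank when $\sigma_r(\mathbf XB)\ge C\sqrt{p+q}$, $p\le cn$ and $\log q\le cn$. No moments are needed. Differencing removes the symmetry requirement for identically distributed errors.
2) With the unsmoothed quantile loss, the same holds when $p\min(p,q)\log(en/p)=O(n)$. A larger penalty extends this range proportionally.
3) Lower bounds show that the restrictions in 1) and 2) are close to necessary.

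Section II describes PMLSA and its solution path. Section III proves the selection theorem. Section IV discusses related work and implementation, Section V gives the lower bounds, and Section VI concludes.

## II. Penalized Matrix Least Squares Approximation

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, and $\sigma_k(\cdot)$ is the $k$th largest singular value.

### A. Models

The $j$th column of the unpenalized estimate $\hat B$ minimizes $\sum_iL(y_{ij}-\mathbf x_i^\top\beta)$ over $\beta$. In case of ties we take the lexicographically smallest minimizer. We consider two kinds of loss.

- A *smoothed absolute loss* is an even $C^3$ function with $|u|\le L(u)\le|u|+1$, $0<L''\le1$ and $|L'''|\le1$. These conditions imply $|L'|\le1$. Examples are $\sqrt{1+u^2}$ and $\log(2\cosh u)$.
- The *quantile loss* is $L(u)=u(\tau-\mathbf 1\{u<0\})$, with $0<\tau<1$.

PMLSA rescales the columns by a positive diagonal matrix $D$, which may be any measurable function of the residuals $\mathbf Y-\mathbf X\hat B$. Put $\hat B^*=\hat BD$, $B^*=BD$ and $\hat\Sigma_{\mathbf X}=\mathbf X^\top\mathbf X/n$. The estimate of [1] is
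$$\hat B^*_\lambda=\arg\min_M\{J(M)+\lambda\|M\|_*\},\qquad J(M)=\tfrac12\operatorname{tr}\big[(\hat B^*-M)^\top\hat\Sigma_{\mathbf X}(\hat B^*-M)\big]. \tag{2}$$
We write $\hat r_\lambda$ for its rank and $\kappa$ for the condition number of $\hat\Sigma_{\mathbf X}$.

Let $Z=\mathbf X(\mathbf X^\top\mathbf X)^{-1/2}$, with rows $z_i^\top$, so that $Z^\top Z=I$.

### B. Solution Path of PMLSA

A criterion can select $r$ only if the path contains a matrix of that rank. The following lemma is a matrix analog of the "one at a time" condition for the lasso [6].

*Lemma 1:* Almost surely, $\{\hat r_\lambda:\lambda>0\}=\{0,1,\dots,\min(p,q)\}$.

*Proof:* By regression equivariance, $(I-ZZ^\top)\mathbf E$ determines the residuals and hence $D$. Given this matrix, $\hat B^*$ is an invertible affine function of $Z^\top\mathbf E$. Thus $\hat B^*$ has a density.

The solution $M=\hat B^*_\lambda$ is unique, is continuous in $\lambda$, and satisfies
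$$\hat B^*=M+\lambda\hat\Sigma_{\mathbf X}^{-1}Q,\qquad Q\in\partial\|M\|_*. \tag{3}$$
Let $m=m_\lambda$ be the number of singular values of $Q$ equal to one. Then $Q=UV^\top+Q'$, where $U$ and $V$ have $m$ orthonormal columns, $U^\top Q'=0$ and $Q'V=0$. Moreover, $M=UPV^\top$ with $P$ positive semidefinite.

We count dimensions. The matrices $UV^\top$ form a set of dimension $m(p+q)-m(3m+1)/2$, and $Q'$ contributes $(p-m)(q-m)$. So $Q$ ranges over a set of dimension $pq-m(m+1)/2$. The matrices $P$ of rank at most $m-2$ form a set of dimension $m(m+1)/2-3$. Hence the triples $(\lambda,Q,M)$ with $\operatorname{rank}M\le m-2$ form a semialgebraic set of dimension at most $pq-2$. Its image under (3) is Lebesgue null. Almost surely, therefore, $m_\lambda\le\hat r_\lambda+1$ for all $\lambda>0$.

By continuity of $M$ and $Q$, all $\lambda'$ near $\lambda$ satisfy
$$\hat r_\lambda\le\hat r_{\lambda'}\le m_{\lambda'}\le m_\lambda\le\hat r_\lambda+1.$$
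The rank is zero for large $\lambda$ and is $\min(p,q)$ for small $\lambda$. If an intermediate value $k$ were omitted, the nonempty open sets $\{\lambda:\hat r_\lambda<k\}$ and $\{\lambda:\hat r_\lambda>k\}$ would partition $(0,\infty)$, which is impossible. □

## III. Rank Selection of PMLSA

We first prove the selection theorem from an operator-norm bound, and then establish that bound.

### A. BIC-Type Criterion for PMLSA

For a multiplier $a>0$, define
$$\mathrm{BIC}_\lambda=J(\hat B^*_\lambda)+\frac{a\,\mathrm{df}_\lambda}{n},\qquad \mathrm{RBIC}_\lambda=\min_{\operatorname{rank}M\le\hat r_\lambda}J(M)+\frac{a\,\mathrm{df}_\lambda}{n}. \tag{4}$$
With $a=\log n$, the first is the criterion of [1]. The second refits at the rank found by (2).

The share of the design carried by any $m$ rows is at most
$$\omega(m)=\max_{|S|\le m}\Big\|\sum_{i\in S}z_iz_i^\top\Big\|.$$
Fix constants $A,K\ge1$. Choose $\delta_0\in(0,1)$ with $A\delta_0\{1+\log(e/\delta_0)\}\le1/2$, and put $\varepsilon=\delta_0/128$.

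*Assumption 1:* $\omega(m)\le A\{p+m\log(en/m)\}/n$ for $1\le m\le n$.

*Assumption 2:* The diagonal entries of $D$ lie in $[1/K,K]$. Also, $\mathrm{df}_\lambda=d(\hat r_\lambda)$ for a function $d$ with
$$\frac{p+q}{K}\le\frac{d(k)-d(r)}{k-r}\le K(p+q),\qquad k\ne r.$$

*Assumption 3:* One of the following holds.

- **(S)** $L$ is a smoothed absolute loss. Each $e_{ij}$ is symmetric about zero, and $\mathbb P(|e_{ij}|>K)\le\varepsilon$.
- **(Q)** $L$ is the quantile loss. The errors in column $j$ share a distribution function $F_j$ with positive density $f_j$, where $F_j(0)=\tau$, $1/K\le f_j(0)\le K$ and $|f_j'(0)|\le K$. The functions $\log f_j$, $\log F_j$ and $\log(1-F_j)$ are $C^3$, with second and third derivatives bounded by $K$ in absolute value.

Assumption 1 involves only the column space of $\mathbf X$, so it does not restrict $\kappa$. If $p\le cn$, it holds with probability $1-O(1/n)$ for i.i.d. rows that are an invertible linear image of an isotropic sub-Gaussian vector. This follows from [7, Th. 5.39] and a union bound over $S$.

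The choice $d(k)=k(p+q)$ always satisfies Assumption 2. So does the parameter count $k(p+q-k)$ when $r\le\max(p,q)/2$ and $K\ge4$. For fixed dimensions, any strictly increasing $d$ is allowed.

Condition (S) holds, for some $K$, for every tight family of symmetric densities. Condition (Q) covers suitably shifted normal, logistic and Student distributions, including the Cauchy distribution. Set
$$\zeta=0\ \text{ under (S)},\qquad \zeta=\frac{p\min(p,q)}{n}\log\frac{en}{p}\ \text{ under (Q)}.$$

*Theorem 1:* Under Assumptions 1–3, there are $c,C>0$, depending only on $A$, $K$ and $L$, with the following property. Suppose that $p\le cn$, $\log q\le cn$ and, if $r\ge1$,
$$\sigma_r^2(\mathbf XB)\ge Ca(p+q). \tag{5}$$

1) If $a\ge C(1+\zeta)$, then
$$\mathbb P\Big(\exists\lambda_0:\ \inf_{\hat r_\lambda\ne r}\mathrm{RBIC}_\lambda>\mathrm{RBIC}_{\lambda_0}\Big)\ge1-Ce^{-cn}-Ce^{-ca(p+q)}.$$

2) If $a\ge C(1+\zeta)(1+r\kappa)$, there is a deterministic $\lambda_0$ such that
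$$\mathbb P\Big(\inf_{\hat r_\lambda\ne r}\mathrm{BIC}_\lambda>\mathrm{BIC}_{\lambda_0}\Big)\ge1-Ce^{-cn}-Ce^{-ca(p+q)/(1+r\kappa)}.$$

*Proof:* Put $\Pi=a(p+q)$ and $\nu^2=\Pi/(K\chi)$, where $\chi=1$ in part 1) and $\chi=1+4r\kappa$ in part 2). Theorem 2 below, applied with $x=\nu^2/K^2$, shows that
$$\|\mathbf X(\hat B^*-B^*)\|\le\nu \tag{6}$$
holds with the stated probability. We work on this event.

Write $\sigma_k=\sigma_k(\mathbf X\hat B^*)$, with $\sigma_k=0$ for $k>\min(p,q)$. Weyl's inequality and (5) give $\sigma_{r+1}\le\nu$ and, if $r\ge1$,
$$\sigma_r\ge\sigma_r(\mathbf XB)/K-\nu\ge2\sqrt{K\Pi}.$$
Let $\Phi(k)=\frac12\sum_{l>k}\sigma_l^2+a\,d(k)$. By the Eckart–Young theorem,
$$n\,\mathrm{BIC}_\lambda\ge n\,\mathrm{RBIC}_\lambda=\Phi(\hat r_\lambda).$$
We compare the values of $\Phi$ as in [4].

*Case 1 ($k<r$):* $\Phi(k)-\Phi(r)\ge(r-k)(\sigma_r^2/2-K\Pi)\ge K\Pi$.

*Case 2 ($k>r$):* $\Phi(k)-\Phi(r)\ge(k-r)(\Pi/K-\nu^2/2)\ge\Pi/(2K)$.

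Lemma 1 supplies $\lambda_0$ with $\hat r_{\lambda_0}=r$, which proves part 1).

For part 2), take $\lambda_0=\nu\|\mathbf X\|/n$, and let $M=\hat B^*_{\lambda_0}$ have compact singular value decomposition $U\Delta V^\top$. By (3),
$$N:=\mathbf X(\hat B^*-M)=\nu\|\mathbf X\|\,\mathbf X(\mathbf X^\top\mathbf X)^{-1}Q,\qquad \|Q\|\le1,\quad QV=U.$$
Hence $\|N\|\le\nu\sqrt\kappa$, and $\|NVu\|\ge\nu$ for every unit vector $u$. In the decomposition
$$\mathbf X\hat B^*Vu=\mathbf XU\Delta u+NVu,$$
the two terms have inner product $n\lambda_0u^\top\Delta u>0$. Thus $\|\mathbf X\hat B^*Vu\|>\nu$. Since $\sigma_{r+1}\le\nu$, we obtain $\operatorname{rank}M\le r$.

Let $M'$ minimize $J$ over matrices of rank at most $r$. Then $\mathbf X(\hat B^*-M')$ differs from $N$ by a matrix of rank at most $2r$. The Eckart–Young theorem gives
$$2nJ(M')\ge\|N\|_F^2-2r\|N\|^2\ge2nJ(M)-2r\kappa\nu^2.$$
Therefore
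$$n\,\mathrm{BIC}_{\lambda_0}\le\Phi(r)+r\kappa\nu^2\le\Phi(r)+\Pi/(4K).$$
Cases 1 and 2 complete the proof. □

Under (S), part 1) permits a constant multiplier $a$. It then recovers any rank at signal level $C\sqrt{p+q}$, with exponentially small error probability.

For fixed $p$, $q$ and $B$, with $\hat\Sigma_{\mathbf X}$ tending to a positive definite limit, part 2) with $a=\log n$ gives the conclusion of [1, Th. 1]. Its proof uses the loss only through (6), so in that setting it applies to every $\sqrt n$-consistent $\hat B$.

### B. Error of the Unpenalized Estimate

*Theorem 2:* Let Assumptions 1 and 3 hold. There are $c,C>0$, depending only on $A$, $K$ and $L$, such that if $p\le cn$, $\log q\le cn$ and $x\ge C(1+\zeta)(p+q)$, then
$$\mathbb P\big(\|\mathbf X(\hat B-B)\|^2>x\big)\le Ce^{-cn}+Ce^{-cx}.$$

Let $W=(\mathbf X^\top\mathbf X)^{1/2}(\hat B-B)$, so that $\|W\|=\|\mathbf X(\hat B-B)\|$. Its columns are independent. Dropping the index $j$, a column $\hat b$ minimizes
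$$\sum_iL(e_i-s_i),\qquad s=Zb.$$
Note that $\|s\|=\|b\|$. Assumption 1 gives
$$\|z_i\|^2\le\omega(1)\le\omega(p)\le2A(p/n)\log(en/p). \tag{7}$$
By decreasing $c$ we can make the right side as small, and $n$ as large, as needed.

We use three standard facts.

- **(F1)** Suppose a $p\times q$ matrix has independent columns $w_j$ with $\mathbb Ee^{u^\top w_j}\le e^{C_0\|u\|^2}$ for all $u$. For $x\ge C(p+q)$, its squared norm exceeds $x$ with probability at most $2e^{-cx}$, where $c,C$ depend on $C_0$. This follows from a union bound over $1/4$-nets of the two unit spheres [7].
- **(F2)** Let $\theta$ be uniform on $\{0,1\}^n$, and let $\theta^{(i)}$ be $\theta$ with coordinate $i$ flipped. If $\sum_i\{g(\theta)-g(\theta^{(i)})\}^2\le v$ everywhere, then $\mathbb P(|g-\mathbb Eg|>x)\le2e^{-x^2/v}$ [8, Th. 5.3].
- **(F3)** Under a density proportional to $e^{-G}$, with $G$ $\mu$-strongly convex, each 1-Lipschitz $g$ satisfies $\mathbb Ee^{x(g-\mathbb Eg)}\le e^{x^2/(2\mu)}$. In particular, $\operatorname{Var}g\le1/\mu$ [9, Sec. 5.1].

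*Proof of Theorem 2 under (S):* Put $\xi_i=|e_i|$ and $O=\{i:\xi_i>K\}$. By Hoeffding's inequality, $|O|\le\delta_0n/64$ in every column, except with probability $qe^{-2\varepsilon^2n}$. Condition on absolute values with this property.

For $\theta\in[0,1]^n$, let $b(\theta)$ be the unique minimizer of
$$\sum_i\{\theta_iL(s_i-\xi_i)+(1-\theta_i)L(s_i+\xi_i)\}. \tag{8}$$
Then $\hat b=b(\theta)$ with $\theta$ uniform on $\{0,1\}^n$. Since $b(\mathbf 1-\theta)=-b(\theta)$, its conditional mean is zero. The Hessian of (8) at the minimizer is
$$H(\theta)=\sum_kw_kz_kz_k^\top,\qquad w_k=\theta_kL''(s_k-\xi_k)+(1-\theta_k)L''(s_k+\xi_k).$$

*Step 1 (Curvature):* We have $\omega(\delta_0n)\le1/2$. For any $b$, at most $\delta_0n$ coordinates satisfy $s_i^2>\|b\|^2/(\delta_0n)$. The other coordinates carry at least half of $\|s\|^2$, so
$$\|s\|_1\ge\tfrac12\sqrt{\delta_0n}\,\|b\|.$$
In moving from $0$ to $b$, the $i$th term of (8) changes by at least $|s_i|-3K$ if $i\notin O$, and by at least $-|s_i|$ if $i\in O$. At $b=b(\theta)$ this gives
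$$0\ge\|s\|_1-2\sqrt{|O|}\,\|b\|-3Kn\ge\tfrac14\sqrt{\delta_0n}\,\|b\|-3Kn.$$
Hence $\|b(\theta)\|\le12K\sqrt{n/\delta_0}$, and at most $\delta_0n/4$ coordinates have $|s_i|>24K/\delta_0$. Discarding these and $O$, we obtain, for all $\theta\in[0,1]^n$,
$$H(\theta)\succeq\mu I,\qquad \mu=\tfrac12\min_{|u|\le25K/\delta_0}L''(u).$$

*Step 2 (Total influence of the observations):* Fix $\theta$, and let $\theta^{i,t}$ be $\theta$ with coordinate $i$ replaced by $t$. Define
$$I_i(u)=\max_{0\le t\le1}|u^\top H(\theta^{i,t})^{-1}z_i|,\qquad \Gamma^2=\max_{\|u\|=1}\sum_iI_i(u)^2<\infty.$$
Implicit differentiation gives
$$\partial b/\partial\theta_i=-H^{-1}z_i\{L'(s_i-\xi_i)-L'(s_i+\xi_i)\}.$$
Consequently,
$$|u^\top\{b(\theta^{i,t})-b(\theta)\}|\le2I_i(u). \tag{9}$$

We now bound $\Gamma$ in terms of itself. Fix a unit vector $u$, and let $t_i$ attain $I_i(u)$. Put
$$H_i=H(\theta^{i,t_i}),\qquad \Delta_i=b(\theta^{i,t_i})-b(\theta),\qquad g_k=|z_k^\top H(\theta)^{-1}u|.$$
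Then $\|g\|\le1/\mu$ and $\|\Delta_i\|\le2\|z_i\|/\mu$. Between $\theta$ and $\theta^{i,t_i}$, the weight $w_k$ changes by at most $|z_k^\top\Delta_i|+\mathbf 1\{k=i\}$. The identity $H_i^{-1}=H^{-1}-H^{-1}(H_i-H)H_i^{-1}$ therefore yields
$$I_i(u)\le\Big(1+\frac{\omega(1)}{\mu}\Big)g_i+\sum_kT_{ik}g_k,\qquad T_{ik}=|z_k^\top\Delta_i|\,|z_k^\top H_i^{-1}z_i|.$$
The Cauchy–Schwarz inequality bounds the row sums of $T$, and (9) bounds its column sums:
$$\sum_kT_{ik}\le\|\Delta_i\|\,\|H_i^{-1}z_i\|\le\frac{2\omega(1)}{\mu^2},\qquad \sum_iT_{ik}\le2\sum_iI_i(z_k)^2\le2\Gamma^2\omega(1).$$
The squared operator norm is at most the product of the largest row sum and the largest column sum. Thus $\|T\|\le2\Gamma\omega(1)/\mu$, and
$$\Gamma\le\frac1\mu\Big(1+\frac{\omega(1)}\mu\Big)+\frac{2\omega(1)}{\mu^2}\,\Gamma.$$
By (7) we may assume $\omega(1)\le\mu^2/4$. It follows that $\Gamma\le3/\mu$.

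*Step 3 (Concentration):* By (9), fact (F2) applies to $u^\top b(\theta)$ with $v=36/\mu^2$, for every unit $u$. The columns of $W$ are thus conditionally independent, centered and uniformly sub-Gaussian. Fact (F1) finishes the proof. □

*Proof of Theorem 2 under (Q):* We condition on the signs of the fitted residuals. Write
$$f_0=f(0),\quad f_1=f'(0),\quad \ell_-=\log F,\quad \ell_0=\log f,\quad \ell_+=\log(1-F).$$
Let $\eta\le1/2$ be a small constant, fixed in Step 3. In this proof $C$ does not depend on $\eta$, but $c$ may.

Choose a constant $\delta\le\eta$ such that $\omega(2\delta n)\le\eta$ whenever $p\le\delta n$, which we assume. Choose $t\le\eta$, depending only on $K$ and $\delta$, such that $f_0/2\le f\le2f_0$ on $[-t,t]$ and $\mathbb P(|e_i|\le t)\le\delta/2$. With $R=t\sqrt{\delta n}$,
$$\|b\|\le R\quad\Longrightarrow\quad\#\{i:|s_i|>t\}\le\delta n. \tag{10}$$

*Step 1 (Conditional density):* Let $v\in\{-,0,+\}^n$ be the sign pattern of $e-Z\hat b$, and let $h=\{i:v_i=0\}$. Since $\hat b$ is an extreme point of the set of minimizers, the $z_i$ with $i\in h$ span $\mathbb R^p$. The errors have a density, so almost surely $|h|=p$. The submatrix $Z_h$ is then invertible.

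For $i\notin h$, put $\psi_i=\tau-\mathbf 1\{v_i=-\}$. Optimality gives numbers $\psi_i\in[\tau-1,\tau]$, $i\in h$, with
$$\sum_i\psi_iz_i=0. \tag{11}$$
They are determined by $v$.

Near any point, the increments of the objective depend only on the residual signs at that point. By convexity, those signs decide whether the point is the lexicographically smallest minimizer. Hence a possible pattern $v$ occurs exactly when $e-ZZ_h^{-1}e_h$ has signs $v$. As in [10], the substitution $e_h=Z_hb$ shows that $(\hat b,v)$ has joint density
$$|\det Z_h|\,e^{-G_v(b)},\qquad G_v(b)=-\sum_i\ell_{v_i}(s_i). \tag{12}$$

*Step 2 (Localization):* Call $v$ *regular* if $\|\sum_i\psi_iz_iz_i^\top\|\le5\eta$. We claim that
$$\mathbb P(\|\hat b\|\le R/2\text{ and }v\text{ is regular})\ge1-Ce^{-cn}. \tag{13}$$

Let $\mathcal L(b)=\sum_i\{L(e_i-s_i)-L(e_i)\}$. On the sphere $\|b\|=R/2$, (10) gives
$$\mathbb E\mathcal L(b)=\sum_i\int_0^{s_i}\{F(u)-\tau\}\,du\ge\frac{f_0}4\sum_{|s_i|\le t}s_i^2\ge\frac{f_0}8\|b\|^2.$$
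The $i$th summand of $\mathcal L(b)$ is bounded by $|s_i|$ in absolute value. By Hoeffding's inequality, $\mathcal L(b)>f_0\|b\|^2/16$ except with probability $\exp(-f_0^2\|b\|^2/512)$.

The function $\mathcal L$ is $\sqrt n$-Lipschitz. The sphere has a net of mesh $f_0(R/2)^2/(32\sqrt n)$ with $e^{O(p)}$ points, because this mesh is a constant fraction of the radius. For $p\le cn$, a union bound shows that $\mathcal L>0$ on the whole sphere, except with probability $e^{-cn}$. Convexity then gives $\|\hat b\|\le R/2$.

Next, the variables $\psi_i^0=\tau-\mathbf 1\{e_i<0\}$ are independent and centered. For a unit vector $u$, consider $\sum_i\psi^0_i(z_i^\top u)^2$. The terms with $(z_i^\top u)^2>1/(\delta n)$ contribute at most $\eta$ in absolute value. By Hoeffding's inequality, the others contribute at most $\eta$, except with probability $2e^{-2\eta^2\delta n}$. A $1/4$-net with at most $9^p$ points gives $\|\sum_i\psi_i^0z_iz_i^\top\|\le4\eta$, except with probability $2e^{-cn}$.

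Finally, $\psi_i\ne\psi_i^0$ requires $|e_i|\le t$ or $|z_i^\top\hat b|>t$. By (10) and Hoeffding's inequality, there are at most $2\delta n$ such indices, except with probability $Ce^{-cn}$. They change the matrix by at most $\eta$ in norm. This proves (13).

*Step 3 (Curvature):* Fix a regular $v$. For $i\notin h$, direct differentiation gives
$$\ell_{v_i}'(0)=-\frac{f_0\psi_i}{\tau(1-\tau)},\qquad -\ell_{v_i}''(0)=\ell_{v_i}'(0)^2+\frac{f_1\psi_i}{\tau(1-\tau)}. \tag{14}$$
Let $\|b\|\le R$. If $i\notin h$ and $|s_i|\le t$, then
$$-\ell_{v_i}''(s_i)\ge f_0^2+\frac{f_1\psi_i}{\tau(1-\tau)}-K\eta.$$
There are at most $2\delta n$ other indices, and for them the same inequality holds with $C$ in place of $K\eta$. Regularity now gives
$$\nabla^2G_v(b)\succeq(f_0^2-C\eta)I\succeq\mu I,\qquad\mu:=1/(2K^2),$$
once $\eta$ is small enough.

For every $b$ we have $\nabla^2G_v(b)\succeq-KI$. The convex function
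$$\Lambda(b)=(K+\mu)(\|b\|-R/2)_+^2$$
has Hessian at least $(K+\mu)I$ when $\|b\|\ge R$. Hence $G_v+\Lambda$ is $\mu$-strongly convex on $\mathbb R^p$.

Let $\pi_v$ have density proportional to $e^{-G_v-\Lambda}$, and write $\mathbb E_v$ for its expectation. By (12), the law of $\hat b$ given $v$ and $\|\hat b\|\le R/2$ is $\pi_v$ conditioned on $\|b\|\le R/2$.

*Step 4 (Conditional mean):* By (11) and (14), the gradient at zero reduces to a sum of only $p$ terms:
$$\nabla G_v(0)=-\sum_{i\in h}\Big\{\frac{f_1}{f_0}+\frac{f_0\psi_i}{\tau(1-\tau)}\Big\}z_i,\qquad \|\nabla G_v(0)\|\le C\sqrt{p\,\omega(p)}. \tag{15}$$
Integration by parts gives
$$\mathbb E_v\nabla(G_v+\Lambda)=0,\qquad \mathbb E_v\,b^\top\nabla(G_v+\Lambda)=p. \tag{16}$$
The second identity and strong convexity imply
$$\mu\,\mathbb E_v\|b\|^2\le p+\|\nabla G_v(0)\|\,\mathbb E_v\|b\|.$$
So $\mathbb E_v\|b\|^2\le Cp\le R^2/16$. By (F3),
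$$\pi_v(\|b\|>R/2+y)\le e^{-\mu(R/4+y)^2/2},\qquad y\ge0,$$
and therefore
$$\mathbb E_v\big[(n+\|b\|^2)\mathbf 1\{\|b\|>R/2\}\big]\le e^{-cn}. \tag{17}$$

Let $\bar b_v=\mathbb E_vb$, so that $\|\bar b_v\|\le R/4$. Taylor's theorem and (F3) give
$$|\mathbb E_v\ell_{v_i}'(s_i)-\ell_{v_i}'(z_i^\top\bar b_v)|\le K\|z_i\|^2/(2\mu).$$
Since $\sum_i\|z_i\|^4\le p\,\omega(1)$, it follows from (16) and (17) that
$$\|\nabla G_v(\bar b_v)\|\le C\sqrt{p\,\omega(1)}+Ce^{-cn}.$$
Strong convexity gives $\mu\|\bar b_v\|\le\|\nabla G_v(\bar b_v)-\nabla G_v(0)\|$. With (15), we obtain
$$\|\bar b_v\|^2\le C\{1+p\,\omega(p)\}. \tag{18}$$

*Step 5 (Concentration):* The event in (13) holds for all columns, except with probability $Cqe^{-cn}$. Condition on this event and on the patterns $v^1,\dots,v^q$. By (17) and the bound on $\log q$, the conditional law of $W$ has density at most $2$ with respect to $\bigotimes_j\pi_{v^j}$.

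Under this product measure, (F3) and (F1) apply to $W$ minus its mean. By (7) and (18), the mean has squared Frobenius norm at most
$$Cq\{1+p\,\omega(p)\}\le C(1+\zeta)(p+q).$$
The triangle inequality completes the proof. □

## IV. Discussion

### A. Related Work

The closest high-dimensional results are those of Bunea, She and Wegkamp [4] and Bing and Wegkamp [5]; see also [11]. The refitted criterion is essentially the criterion of [4] applied to $\mathbf X\hat B^*$, and the reduction to an operator-norm bound is theirs. These papers allow $p>n$, and [5] adapts to the noise variance. Their probability bounds are for Gaussian or sub-Gaussian noise, apart from results in [5, Sec. 5] that assume finite fourth moments and $\operatorname{rank}(\mathbf X)/n\to1$. Theorem 1 attains the same order of signal with no moments. Under (S), it also allows a different distribution for every entry.

Rank consistency of nuclear-norm penalized least squares is studied in [12] and [13] through irrepresentability-type conditions. The bound $\operatorname{rank}M\le r$ in our proof has an isotropic precursor in [14].

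For multivariate quantile regression, Chao, Härdle and Yuan [15] obtain Frobenius error of order $\sqrt{r(p+q)\log(pq)/n}$ for well-conditioned designs. They allow heteroscedastic noise, and they examine rank recovery by simulation. Thresholding at their error bound would require $\sigma_r^2(\mathbf XB)$ of order $r(p+q)\log(pq)$. When $\zeta$ is bounded, Theorem 1 removes the factor $r\log(pq)$ under (Q). Other robust work concerns sparse reduced-rank estimation [16], rank selection for a directly observed matrix [17], and distributed data [18].

For a single response with $p$ proportional to $n$, Lei, Bickel and El Karoui [19] treat fixed designs. They assume a strongly convex loss and errors that are smooth Lipschitz functions of Gaussian variables. Perturbing one observation at a time is a familiar device in this area [20]. Our self-bounding inequality for $\Gamma$ yields dimension-free concentration without those two assumptions.

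Summing (12) over sign patterns gives the finite-sample density of Koenker and Bassett [10], which was also used by Portnoy [21]. The second-order bias of regression quantiles is known [22], [23]. Section V-C determines its effect on rank selection.

### B. Implementation

1) One singular value decomposition of $\mathbf X\hat B^*$ gives every value of the refitted criterion. By Lemma 1, it can be minimized directly over the rank.
2) The constants in Theorem 1 need not be known. Under (S), any $a\to\infty$ is eventually admissible in part 1). Under (Q), $a=\log n$ is admissible for large $n$ when $p\min(p,q)\le cn$. The bounds on $D$ can be enforced by truncation.
3) Symmetry can be created by differencing, a classical device also used in [24]. Suppose the errors are identically distributed within each column, with $\mathbb P(|e_{ij}|>K/2)\le\varepsilon/2$. The pairs $(\mathbf x_{2i}-\mathbf x_{2i-1},\mathbf y_{2i}-\mathbf y_{2i-1})$ follow (1) with the same $B$, and their errors satisfy (S). Theorem 1 then applies with $\zeta=0$, its design and signal conditions being imposed on the differenced design.

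## V. Sharpness Study

We examine in turn the signal level, the number of responses and the factor $\zeta$. In Sections V-A and V-B, $K$ is large enough that $\mathbb P(|N(0,1)|>K)\le\varepsilon/2$. Both use the standard second-moment method (see, e.g., [25]): the two error probabilities of any test sum to at least $1-\frac12\sqrt{\chi^2}$, where $\chi^2$ is the chi-square divergence between the hypotheses.

### A. Signal Level

*Proposition 1:* For standard normal noise, every rank estimate errs with probability at least $1/3$, either at $B=0$ or at some $B$ of rank one with $\sigma_1^2(\mathbf XB)=\sqrt{pq}/2$.

*Proof:* Let $\mathbf XB=\vartheta Zuw^\top$ with $\vartheta^2=\sqrt{pq}/2$, where $\sqrt p\,u$ and $\sqrt q\,w$ are independent uniform sign vectors. For an independent copy $(u',w')$,
$$1+\chi^2=\mathbb Ee^{\vartheta^2(u^\top u')(w^\top w')}\le\mathbb Ee^{\vartheta^4(u^\top u')^2/(2q)}\le\Big(1-\frac{\vartheta^4}{pq}\Big)^{-1/2}=\frac2{\sqrt3}.$$
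The two error probabilities therefore sum to more than $2/3$. □

Thus (5) with constant $a$ has the optimal order when $p\asymp q$.

### B. Number of Responses

*Proposition 2:* Let $q\ge9(4/\varepsilon)^n$ and $\vartheta>0$. Every rank estimate errs with probability at least $1/3$ for some noise satisfying (S), either at $B=0$ or at some $B$ of rank one with $\sigma_1(\mathbf XB)=\vartheta$.

*Proof:* Take $x$ in the column space of $\mathbf X$ with $\|x\|=\vartheta$. Under the null hypothesis, let $B=0$ and
$$e_{ij}\sim(1-\tfrac\varepsilon2)N(0,1)+\tfrac\varepsilon4N(x_i,1)+\tfrac\varepsilon4N(-x_i,1).$$
Under the alternative, one uniformly chosen column instead has mean $x$ and standard normal noise. The likelihood ratio is the average of $q$ variables that are independent under the null, have mean one, and lie in $[0,(4/\varepsilon)^n]$. Hence $\chi^2\le(4/\varepsilon)^n/q\le1/9$. □

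So $\log q=O(n)$ is necessary under (S), however strong the signal.

### C. Least Absolute Deviation Regression

Let $\tau=1/2$. Give all errors one fixed smooth positive density $f$ with median zero, $f(0)=1/2$ and $f'(0)=2$, equal to the standard normal density outside a compact set. Then (Q) holds. Take $B=0$, $D=I$ and $d(k)=k(p+q)$.

*Proposition 3:* Let $\mathbf X$ satisfy Assumption 1 and have $\mathbf 1$ in its column space. Suppose $p\le cn$ and $\log q\le cn$ for a small enough $c$, and let $a\ge1$. If
$$p\min(p,q)\ge40\,an,$$
then $\mathrm{RBIC}$ selects a positive rank with probability tending to one as $n\to\infty$.

*Proof:* We use the notation of the proof under (Q), with $v$ regular. Here $C$ may depend on $f$.

Put $g=2F-1$, so that $g(s)=s+2s^2+O(|s|^3)$. For $i\notin h$ and a constant $\alpha$,
$$\ell'_{v_i}(s)=-\frac{\{2\psi_i+g(s)\}g'(s)}{1-g(s)^2}=-2\psi_i(1+4s+\alpha s^2)-s-6s^2+O\big(\min(|s|^3,s^2)\big).$$
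If the expansion stops at first order, the remainder is $O(\min(s^2,|s|))$. For $i\in h$ we have $\ell_0'(s)=4+O(|s|)$.

By (11), $\sum_i\psi_i=\sum_i\psi_is_i=0$. By regularity, $|\sum_i\psi_is_i^2|\le5\eta\|b\|^2$. If $\|b\|\le R$, the indices with $i\in h$ or $|s_i|>t$ contribute at most $\eta\|b\|^2$ to $\|s\|^2$, and $\sum_{i\in h}|s_i|\le\sqrt{p\eta}\,\|b\|$. Summing the expansions on this ball gives
$$\sum_i\ell'_{v_i}(s_i)=-\sum_is_i-6\|b\|^2+\sum_{i\in h}(4+2\psi_i)+\rho_1,\qquad b^\top\nabla G_v(b)=\|b\|^2+\rho_2,$$
where $|\rho_1|+|\rho_2|\le C\sqrt\eta\,(p+\|b\|^2)$.

The vector $u=Z^\top\mathbf 1/\sqrt n$ has unit norm, and
$$\sum_is_i=\sqrt n\,u^\top b,\qquad \sum_i\ell'_{v_i}(s_i)=-\sqrt n\,u^\top\nabla G_v(b).$$
Take expectations, using (16), (17) and $\mathbb E_v\|b\|^2\le Cp$. The second expansion gives $\mathbb E_v\|b\|^2\ge p-C\sqrt\eta\,p-Ce^{-cn}$. Since $|\psi_i|\le1/2$, the first then gives
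$$\sqrt n\,u^\top\bar b_v\le-6p+5p+C\sqrt\eta\,p+Ce^{-cn}\le-p/2$$
for small $\eta$ and large $n$.

All columns are thus biased in the same direction. Under $\bigotimes_j\pi_{v^j}$, the variable $u^\top W\mathbf 1/\sqrt q$ has mean at most $-\frac12p\sqrt{q/n}$ and variance at most $1/\mu$. The hypothesis implies $p^2q/n\to\infty$. By Chebyshev's inequality and the comparison in Step 5, with probability tending to one,
$$\frac12\|W\|^2\ge\frac{p^2q}{18n}\ge\frac{p\min(p,q)}{36n}(p+q)>a(p+q).$$
On this event $\Phi(1)<\Phi(0)$. By Lemma 1, rank one occurs on the path. □

The sufficient condition $a\ge C(1+\zeta)$ is therefore sharp in $\zeta$ up to the factor $\log(en/p)$. For example, if $p=q\asymp n^{2/3}$ and $a=\log n$, the absolute loss produces a spurious factor although $\max(p,q)/n\to0$.

## VI. Conclusion

We have extended the rank selection theorem for PMLSA to high dimensions without moment conditions. With a smoothed absolute loss and a refitted criterion, the guarantee covers linearly many predictors and exponentially many responses, at the signal level known for Gaussian noise. With the quantile loss, accumulated bias imposes a narrower range, which we have located up to a logarithmic factor.

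Three questions remain. The first is whether $\log(en/p)$ can be removed from $\zeta$. The second is whether the quantile result extends to error distributions that depend on the predictors, for which the cancellation in (15) is lost. The third concerns degrees of freedom: ours depend only on the rank, and the Stein-type estimate in [1, Th. 2] needs a separate analysis.

## References

[1] X. Chang, Y. Zhong, Y. Wang, and S. Lin, "Unified low-rank matrix estimate via penalized matrix least squares approximation," *IEEE Trans. Neural Netw. Learn. Syst.*, vol. 30, no. 2, 2019.

[2] M. Yuan, A. Ekici, Z. Lu, and R. Monteiro, "Dimension reduction and coefficient estimation in multivariate linear regression," *J. Roy. Statist. Soc. B*, vol. 69, pp. 329–346, 2007.

[3] H. Wang and C. Leng, "Unified lasso estimation by least squares approximation," *J. Amer. Statist. Assoc.*, vol. 102, pp. 1039–1048, 2007.

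[4] F. Bunea, Y. She, and M. H. Wegkamp, "Optimal selection of reduced rank estimators of high-dimensional matrices," *Ann. Statist.*, vol. 39, pp. 1282–1309, 2011.

[5] X. Bing and M. H. Wegkamp, "Adaptive estimation of the rank of the coefficient matrix in high-dimensional multivariate response regression models," *Ann. Statist.*, vol. 47, pp. 3157–3184, 2019.

[6] B. Efron, T. Hastie, I. Johnstone, and R. Tibshirani, "Least angle regression," *Ann. Statist.*, vol. 32, pp. 407–499, 2004.

[7] R. Vershynin, "Introduction to the non-asymptotic analysis of random matrices," in *Compressed Sensing*. Cambridge Univ. Press, 2012.

[8] S. Boucheron, G. Lugosi, and P. Massart, *Concentration Inequalities*. Oxford Univ. Press, 2013.

[9] M. Ledoux, *The Concentration of Measure Phenomenon*. Amer. Math. Soc., 2001.

[10] R. Koenker and G. Bassett, "Regression quantiles," *Econometrica*, vol. 46, pp. 33–50, 1978.

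[11] K. Chen, H. Dong, and K.-S. Chan, "Reduced rank regression via adaptive nuclear norm penalization," *Biometrika*, vol. 100, pp. 901–920, 2013.

[12] F. R. Bach, "Consistency of trace norm minimization," *J. Mach. Learn. Res.*, vol. 9, pp. 1019–1048, 2008.

[13] J. D. Lee, Y. Sun, and J. E. Taylor, "On model selection consistency of regularized M-estimators," arXiv:1305.7477.

[14] V. Koltchinskii, K. Lounici, and A. B. Tsybakov, "Nuclear-norm penalization and optimal rates for noisy low-rank matrix completion," *Ann. Statist.*, vol. 39, pp. 2302–2329, 2011.

[15] S.-K. Chao, W. K. Härdle, and M. Yuan, "Factorisable multitask quantile regression," arXiv:1507.03833.

[16] K. M. Tan, Q. Sun, and D. Witten, "Robust sparse reduced rank regression in high dimensions," arXiv:1810.07913.

[17] S. Roy, A. Ghosh, and A. Basu, "Robust rank estimation for noisy matrices," arXiv:2510.19583.

[18] "Communication-efficient robust reduced-rank regression for distributed data," arXiv:2612.33796.

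[19] L. Lei, P. J. Bickel, and N. El Karoui, "Asymptotics for high dimensional regression M-estimates: Fixed design results," arXiv:1612.06358.

[20] N. El Karoui, "Asymptotic behavior of unregularized and ridge-regularized high-dimensional robust regression estimators: Rigorous results," arXiv:1311.2445.

[21] S. Portnoy, "Nearly root-n approximation for regression quantile processes," arXiv:1210.1092.

[22] Y. Bai, S. Mei, H. Wang, and C. Xiong, "Understanding the under-coverage bias in uncertainty estimation," arXiv:2106.05515.

[23] G. Franguridi, B. Gafarov, and K. Wüthrich, "Bias correction for quantile regression estimators," arXiv:2011.03073.

[24] L. Wang, B. Peng, J. Bradic, R. Li, and Y. Wu, "A tuning-free robust and efficient approach to high-dimensional regression," *J. Amer. Statist. Assoc.*, vol. 115, pp. 1700–1714, 2020.

[25] A. Perry, A. S. Wein, A. S. Bandeira, and A. Moitra, "Optimality and sub-optimality of PCA I: Spiked random matrix models," *Ann. Statist.*, vol. 46, pp. 2416–2451, 2018.
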